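# The Critical Learning Rate for Stable Head Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Head tuning trains a linear classifier on frozen pre-trained features. Fu, So and Collier (2023) measure its stability by the expected change in the classifier's direction when one training example is deleted. Their bound describes the roles of the sample size $n$ and the margin $\gamma$, but it assumes a small learning rate $\eta$. We ask how much data is needed to make up for a large learning rate. For the logistic loss, the worst-case answer is $\exp(\Theta(\eta/\gamma^2))$ examples, so the critical learning rate is $\Theta(\gamma^2\ln n)$. Below this rate, head tuning is stable at every iteration, even when the loss oscillates. Above it, there is a distribution in eight dimensions on which deleting one of $n$ i.i.d. examples turns the classifier by an angle that does not shrink with $n$. The discrepancy remains long after the loss has become small and monotone. We also show that, in the worst case, the multi-head loss moves the threshold only by dividing the learning rate by the number of heads. In contrast, a warm-up of $O(\gamma^{-2}\ln^3\eta)$ steps gives stability $4/(n\gamma)$ at any peak rate.

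## 1 Introduction

Fine-tuning a pre-trained model can give quite different results under nearly identical conditions, and a standard remedy is to lower the learning rate (Mosbach et al., 2021). Fu et al. (2023) study this problem for head tuning on linearly separable features. The weights diverge in that setting, so they introduce *normalized leave-one-out model stability*, which compares the directions learned with and without one example. Their bound improves with the sample size, the margin and the number of iterations. The learning rate enters only as a hypothesis, which requires it to be small enough for the loss to decrease.

Optimization does not need that hypothesis. On separable data, gradient descent minimizes the logistic loss at every constant learning rate, and large rates can be faster (Wu et al., 2023, 2024). This raises the question: **given $n$ examples with margin $\gamma$, how large can the learning rate be before head tuning loses its stability?** The usual stability upper bounds for smooth convex losses need every update to be non-expansive, which fails at large rates. The exponential lower bound of Attia and Koren (2021) concerns a different algorithm and a specially chosen pair of datasets. Here the deleted example is a typical member of a random sample.

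We answer the question up to absolute constants in the threshold. Table 1 lists the results.

| Setting | Normalized leave-one-out stability | Basis |
|---|---|---|
| Small rate | $C\frac{\log\log t}{\log t}$ plus a term decaying in $n$ | Fu et al. (2023) |
| $\eta\le 8$, all $t$ | at most $8/(n\gamma)$ | Theorem 1 |
| Any $\eta$, all $t$ | at most $8e^{15\eta/\gamma^2}/(n\gamma)$ | Theorem 1 |
| Large $\eta$, worst distribution | at least $c\gamma\min\{1,e^{c\eta/\gamma^2}/n\}$ | Theorem 2 |
| $H$ heads | critical nominal rate $\Theta(H\gamma^2\ln n)$ | Corollary 2 |
| Warm-up to any rate, all $t$ | at most $4/(n\gamma)$ | Theorem 3 |

*Table 1: The learning rate and the stability of head tuning.*

Our contributions are the following. (1) We bound the stability at every learning rate, uniformly in time. (2) Our main result is a lower bound with the same exponential order for i.i.d. samples. Its proof shows that gradient descent on separable data can be chaotic for $\Theta(\eta/\gamma^2)$ steps and then retain the outcome. (3) We determine how the threshold responds to multiple heads and to warm-up.

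## 2 Theoretical Analysis

### 2.1 Notation

We absorb each label into its encoded feature vector and write the training set as $S=(z_1,\dots,z_n)$, with $z_j\in\mathbb R^d$ and $n\ge2$. Deleting $z_i$ gives $S^i$. A dataset or distribution is *$\gamma$-separable* if there is a unit vector $u$ such that all its points satisfy $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$.

Let $\ell(s)=\ln(1+e^{-s})$, $g(s)=-\ell'(s)=1/(1+e^s)$ and $\mathcal L(w)=\frac1n\sum_j\ell(\langle w,z_j\rangle)$. Head tuning is the iteration

$$w_{t+1}=w_t+\frac{\eta}{n}\sum_{j=1}^n g(\langle w_t,z_j\rangle)\,z_j. \tag{1}$$

On $S^i$ the average is over $n-1$ examples. We call $\langle w,z\rangle$ the *logit* of $z$. Since $\mathcal L$ is $\frac14$-smooth, the classical range of learning rates is $\eta\le8$.

The multi-head loss of Fu et al. (2023) averages the losses of $H$ heads and predicts with the mean head. With a frozen encoder and nominal learning rate $H\eta$, each head follows (1) from its own initialization. We write $\mathcal A_t(S)$ for the mean head after $t$ steps. Ordinary head tuning is the case $H=1$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

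### 2.2 Stability Analysis for an Arbitrary Learning Rate

**Definition 1 (Normalized Leave-one-out Model Stability; Fu et al., 2023).** For an i.i.d. sample $S$, let

$$\mathrm{Stab}_t=\mathbb E\left\|\frac{\mathcal A_t(S^i)}{\|\mathcal A_t(S^i)\|}-\frac{\mathcal A_t(S)}{\|\mathcal A_t(S)\|}\right\|.$$

Both runs use the same initialization, which is independent of $S$. By symmetry, the value does not depend on $i$.

**Theorem 1 (Stability Bound for Any Learning Rate).** *Suppose the distribution is $\gamma$-separable and every head is initialized with norm at most $\min\{1,\gamma\eta/8\}$. Then for all $H\geq1$ and $t\ge1$,*

$$\mathrm{Stab}_t\le\frac{8K}{n\gamma},\qquad K=\begin{cases}1,&\eta\le8,\\ e^{15\eta/\gamma^2},&\eta>8.\end{cases}$$

Appendix A.1 contains the proof. A step can enlarge a perturbation only if the coefficients in (1) have a large sum, and the total of these sums over all such steps is $O(\eta/\gamma^2)$. Deleting an example does keep perturbing the iterates forever. However, the norm of the head grows in proportion to that perturbation, so normalization removes the dependence on $t$. In particular, the logistic loss needs no term of order $\log\log t/\log t$.

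### 2.3 Instability Analysis for a Large Learning Rate

The factor $K$ could be pessimistic. To attain it, the dynamics must keep stretching a perturbation of size $1/n$, although the sample itself fluctuates on the much larger scale $n^{-1/2}$. The resulting difference must also become comparable to the norm of the head. Both can happen.

**Theorem 2 (Lower Bound for I.I.D. Samples).** *There are absolute constants $c,C,\gamma_0>0$ such that for every $\gamma\le\gamma_0$ there is $\eta_0(\gamma)$ with the following property. Let $\eta\ge\eta_0(\gamma)$ and $n\ge\eta^C$. There are a $\gamma$-separable distribution on $\mathbb R^8$ and a time $t_*\le C\eta/\gamma^2$ such that one head initialized at zero satisfies*

$$\mathrm{Stab}_{t_*}\ge c\gamma\min\left\{1,\frac{e^{c\eta/\gamma^2}}{n}\right\}.$$

*If $n\le e^{c\eta/\gamma^2}$, then moreover $\mathrm{Stab}_t\ge c\gamma$ for every $t$ with $t_*\le t\le e^{c\eta}$.*

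Appendix A.2 contains the proof. The construction has four parts.

1. Two frequent examples oscillate for about $1/\gamma^2$ steps. They leave a rare example badly misclassified.
2. That example pushes the head with an almost constant force for about $\eta/\gamma^2$ steps. A second rare example pushes back, and one coordinate follows a chaotic map. The chaos is robust enough to survive sampling noise.
3. Another pair of examples acts as a timer. It is quiet during almost all of this period and then moves abruptly.
4. The timer activates a frequent example for exactly one step. This writes a function of the chaotic coordinate into the head, with a gain of order $\eta$.

By inequality (3) below, the loss is at most $1/(2\eta)$ and monotone after $O(\eta^2/\gamma^2)$ steps. The instability lasts for $e^{c\eta}$ steps, so a well-behaved tail of the loss curve does not certify stability. By continuity, the lower bound also survives appending a sufficiently small bias coordinate to the features.

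Let $\mathrm{Stab}^*(n,\eta,\gamma)$ be the supremum of $\mathrm{Stab}_t$ over $t$ and all $\gamma$-separable distributions, for one head initialized at zero. The two theorems give the threshold directly.

**Corollary 1 (Critical Learning Rate).** *Fix $\gamma\le\gamma_0$. For all sufficiently large $n$,*

$$\mathrm{Stab}^*(n,\eta,\gamma)\le \frac{8}{\gamma}\,n^{-1/16}\quad\text{if }\eta\le\tfrac1{16}\gamma^2\ln n,$$

$$\mathrm{Stab}^*(n,\eta,\gamma)\ge c\gamma\quad\text{if }C\gamma^2\ln n\le\eta\le n^{c}.$$

More data therefore allows a learning rate beyond the classical range, but the gain is only logarithmic.

## 3 Methods

We next examine two ways of keeping a large learning rate without an exponentially large sample.

### 3.1 Multi-Head Loss

The multi-head loss has two effects. It divides the learning rate of each head by $H$, and it averages over initializations. In the worst case, only the first effect changes the threshold.

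**Corollary 2 (Critical Rate for the Multi-Head Loss).** *Fix $\gamma\le\gamma_0$, and let $H\ge1$ be arbitrary, possibly depending on $n$. Initialize the heads uniformly on the unit sphere of $\mathbb R^d$, and use nominal rate $H\eta$ with $\eta\ge8/\gamma$. Then both statements of Corollary 1 hold for the mean head, with the supremum taken also over $d$.*

Appendix A.3 contains the proof. The lower bound uses a large ambient dimension, polynomial in $n$ at the threshold. In such a dimension, random heads have little diversity within the span of the data.

### 3.2 Learning Rate Warm-Up

Kale et al. (2026) show that a predetermined increasing schedule keeps the logistic loss monotone. A version of their schedule also removes the exponential factor from Theorem 1. Given a peak rate $\eta\ge8$, set $\eta_0=4$ and, for $t\ge1$,

$$\eta_t=\min\left\{\eta,\ \max\left\{4,\ \frac{\sigma_t}{2+\ln^2\sigma_t}\right\}\right\},\qquad \sigma_t=\gamma^2\sum_{k<t}\eta_k. \tag{2}$$

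**Theorem 3 (Stability Bound with Warm-Up).** *Schedule (2) equals $\eta$ after $O(\gamma^{-2}\ln^3\eta)$ steps. For every $\gamma$-separable distribution, one head initialized at zero and trained with this schedule satisfies $\mathrm{Stab}_t\le4/(n\gamma)$ for all $t\ge1$.*

Appendix A.4 contains the proof. Theorems 2 and 3 give an exponential separation between the sample sizes needed for stability with and without warm-up, at the same peak rate.

## 4 Related Works

Bousquet and Elisseeff (2002) develop stability as a tool for generalization, and Hardt et al. (2016) prove stability of gradient methods through non-expansive updates. Schliserman and Koren (2022) bound the unnormalized leave-one-out distance on separable data in the classical range of rates. Our Lemma 3 adapts their recursion. Bassily et al. (2020) prove lower bounds for nonsmooth losses. The closest lower bound in form is that of Attia and Koren (2021), who show that Nesterov's method has uniform stability $e^{\Theta(t)}/n$ on a constructed convex loss and a worst-case pair of samples. Theorem 2 concerns plain gradient descent, the logistic loss, and the expectation over i.i.d. samples.

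Wu et al. (2023, 2024), Crawshaw and Liu (2026), Gong and Li (2026) and Wen et al. (2026) study the convergence of (1) at large rates. Lemma 2 is a variant of the comparator argument of Wu et al. (2024) and the coefficient budget of Wen et al. (2026). The latter also use a setup example to place the first iterate, and a pair of examples whose oscillation grows. Our construction uses both devices. Meng et al. (2024) study cycles and observe chaos on *non-separable* data, and Chotibut et al. (2021) study the one-dimensional family in Lemma 4 as a model of learning in games. Choosing a parameter at which the critical orbit lands on a repelling point, and then unfolding the map, is a classical idea (Ruelle, 1977; Misiurewicz, 1981).

## 5 Conclusion

The critical learning rate for stable head tuning is $\Theta(\gamma^2\ln n)$. Multiple heads rescale it, and warm-up removes it. These are worst-case results: the hard distribution depends on $n$ and $\eta$, and we make no empirical claim about particular encoders. We leave open the exact constant, the range $\eta>n^c$, and the threshold for randomly initialized heads in a fixed dimension.

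# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

We begin with three lemmas, two of which allow variable rates $\eta_t$. Put

$$\mu_t=\frac{\eta_t}{n}\sum_jg(\langle w_t,z_j\rangle),\qquad B_t=\sum_{k<t}\mu_k.$$

Step $t$ has length at most $\mu_t$ and increases $\langle w,u\rangle$ by at least $\gamma\mu_t$. We use the facts $|g'|\le\min\{g,1-g,\frac14\}$, $g\le\ell$ and $g(s+r)\le e^{|r|}g(s)$.

**Lemma 1.** *If $\eta_t\le4$ or $\eta_t\mathcal L(w_t)\le\frac12$, then $\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\eta_t}2\|\nabla\mathcal L(w_t)\|^2$.*

*Proof.* It suffices to bound the Hessian along the step by $1/\eta_t$. In the first case, use the bound $\frac14$. In the second, the step has length at most $\mu_t\le\frac12$, so the Hessian has norm at most $e^{1/2}\mu_t/\eta_t\le1/\eta_t$. ∎

**Lemma 2.** *If the rate is constant and $\|w_0\|\le\gamma\eta/8$, then $\sum_{t\ge0}(\mu_t-\frac12)_+\le5\eta/\gamma^2$.*

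*Proof.* Let $u_*=(2\eta/\gamma)u$. Convexity gives $g(s)(s-2\eta)\le\ell(\eta)-\ell(s)-\eta g(s)$. The squared step length is at most $\mu_t^2\le\eta\mu_t$. Expanding the square yields

$$\|w_{t+1}-u_*\|^2\le\|w_t-u_*\|^2-\eta\mu_t-2\eta\big(\mathcal L(w_t)-e^{-\eta}\big). \tag{3}$$

Let $\tau\le\infty$ be the first time that $\mathcal L\le1/(2\eta)$. Since $e^{-\eta}\le1/(2\eta)$ and $\|w_0-u_*\|^2\le5\eta^2/\gamma^2$, summing (3) gives $B_\tau\le5\eta/\gamma^2$. By Lemma 1, $\mu_t\le\eta\mathcal L(w_t)\le\frac12$ for all $t\ge\tau$. ∎

**Lemma 3.** *Let $w_t^i,\mu_t^i$ refer to the run on $S^i$. Put $K_t^i=1$ if $\eta_t\le8$, and $K^i_t=\max\{1,2\mu_t+\mu_t^i-1\}$ otherwise. If $\prod_tK_t^i\le K$ for every $i$, then*

$$\frac1n\sum_i\|w_t-w_t^i\|\le\frac{2KB_t}{n}.$$

*Proof.* Let $\mathcal L^i$ be the loss on $S^i$. Then

$$w_{t+1}-w^i_{t+1}=(I-\eta_tJ)(w_t-w_t^i)-\eta_t(\nabla\mathcal L-\nabla\mathcal L^i)(w_t),$$

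where $J=\frac1{n-1}\sum_{j\ne i}c_jz_jz_j^\top$. By the mean value theorem,

$$0\le c_j\le\min\{\tfrac14,\ g(\langle w_t,z_j\rangle)+g(\langle w^i_t,z_j\rangle)\}.$$

Thus $0\preceq J\preceq I/4$ and $\eta_t\operatorname{tr}J\le2\mu_t+\mu_t^i$, so $\|I-\eta_tJ\|\le K_t^i$.

Write $g_j=g(\langle w_t,z_j\rangle)$. The last term of the recursion has norm at most $\frac{\eta_t}n\big(g_i+\frac1{n-1}\sum_{j\ne i}g_j\big)$, whose average over $i$ is $2\mu_t/n$. Unrolling the recursion proves the claim. ∎

*Proof of Theorem 1.* We have $\ln K_t^i\le2(\mu_t-\frac12)_++(\mu^i_t-\frac12)_+$. By Lemma 2, Lemma 3 applies to every head with the stated $K$.

Let $\bar B_t$ be the mean of $B_t$ over the heads. Then $\bar B_t\ge\eta g(1)\ge\eta/4$, so

$$\|\mathcal A_t(S)\|\ge\gamma\bar B_t-\gamma\eta/8\ge\gamma\bar B_t/2.$$

Likewise $\mathcal A_t(S^i)\neq0$. For nonzero vectors,

$$\left\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\right\|\le\frac{2\|w-w'\|}{\|w\|}. \tag{4}$$

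Hence, for every $S$, the normalized distance averaged over $i$ is at most $8K/(n\gamma)$. Now take expectations. ∎

## A.2 Proof of Theorem 2

Lemma 4 finds a chaotic map among the updates generated by two examples. Lemma 5 shows that this map spreads out a tiny interval, even under perturbations much larger than that interval. Lemma 6 builds the timer. We then assemble the distribution.

We use two classical results (see de Melo and van Strien, 1993, Sections II.6 and III.5). A periodic orbit is *repelling* if its multiplier has absolute value greater than one.

- **Singer (1978).** For a $C^3$ self-map of a compact interval with negative Schwarzian derivative away from its critical points, every non-repelling periodic orbit attracts a critical point or an endpoint.
- **Mañé (1985).** If a $C^2$ circle map of degree two has no critical point and all its periodic orbits are repelling, then some iterate has derivative greater than one everywhere.

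**Lemma 4 (A chaotic update).** *There are constants $b\in[\frac52,3]$, $a>2b$ and $\lambda>1$, a smooth $G:\mathbb R\to\mathbb R$ with $G(\phi+1)=G(\phi)+2$ and $G'\ge\lambda$, and smooth $1$-periodic functions $\pi_1,\pi_2$ such that*

$$f(x)=x+ag(x)-b\qquad\text{satisfies}\qquad f\circ\pi_1=\pi_2\circ G,\quad f\circ\pi_2=\pi_1.$$

*Each $\pi_j$ has exactly two critical points per period, both nondegenerate. Their ranges are adjacent intervals.*

*Proof.* In the coordinate $y=\ln a-x$, the map is

$$h(y)=y+b-\frac{e^y}{1+e^y/a}.$$

As $a\to\infty$, it converges to $y+b-e^y$ in $C^3([-3,3])$, uniformly in $b$. For the limit, $h''<0$ and $h'h'''-\frac32(h'')^2=-e^y-\frac12e^{2y}<0$. So for large $a$, the map $h$ has $h''<0$ and negative Schwarzian derivative on $[-3,3]$. It has a maximum at a point $y_0\to0$ and a fixed point $y_*\to\ln b$, with $h'(y_*)\to1-b<-1$.

Let $y_k=h^k(y_0)$. In the limit, $y_1=b-1>\ln b$ and $y_2=2b-1-e^{b-1}\in[-2.4,-0.4]$. The limiting value of $y_3$ exceeds $1.3>\ln\frac52$ at $b=\frac52$, and is below $0.6<\ln3$ at $b=3$. Fix a large $a$. By continuity, some $b$ gives

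$$y_2<y_0<y_3=y_*<y_1.$$

Then $h$ folds $I_1=[y_2,y_*]$ onto $I_2=[y_*,y_1]$ and maps $I_2$ diffeomorphically onto $I_1$.

Identify $I_1$ affinely with $[-1,1]$, sending $y_*$ to $1$, and let $F$ be $h^2$ in this coordinate. Then $F(\pm1)=1$ and $F'(1)>1$. The only critical point of $F$ is a nondegenerate minimum with value $-1$. The critical point and both endpoints land on the repelling fixed point $1$. By Singer's theorem, all periodic orbits of $F$ are repelling.

Taking a signed square root, write $F=2\psi^2-1$, where $\psi$ is an increasing analytic diffeomorphism of $[-1,1]$. The function $q(s)=\sqrt{(1-\psi(s)^2)/(1-s^2)}$ is positive and analytic on $[-1,1]$. The equations

$$\cos\Theta(\phi)=\psi(\cos\phi),\qquad \sin\Theta(\phi)=q(\cos\phi)\sin\phi$$

define a circle diffeomorphism with $\Theta'=(\psi'/q)(\cos\phi)>0$. Hence $G_0=2\Theta$ has degree two, has no critical point, and satisfies $F(\cos\phi)=\cos G_0(\phi)$.

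A periodic point of $G_0$ with $\sin\phi\ne0$ has the multiplier of the corresponding iterate of $F$. The point $\pi$ is not periodic, and $G_0'(0)^2=F'(1)>1$. By Mañé's theorem, $(G_0^k)'\ge\lambda^k$ for some $k$ and $\lambda>1$.

The density $\varrho=\sum_{j=0}^{k-1}\lambda^{-j}(G_0^j)'$ satisfies $(\varrho\circ G_0)G_0'\ge\lambda\varrho$. Use its normalized integral as a new coordinate on the circle. This turns $G_0$ into $G$ with $G'\ge\lambda$. Let $\pi_1$ be the resulting parametrization of $I_1$, expressed in the variable $x$. Let $\pi_2$ be its composition with the inverse of the branch $I_2\to I_1$. The required identities follow. ∎

Let $X$ be the union of the two ranges. Fix $x_*$ and $\nu>0$ such that $X_0=[x_*-\nu,x_*+3\nu]$ lies in the interior of the range of $\pi_1$. These objects are absolute.

**Lemma 5 (Spreading under perturbations).** *Let $T$ exceed a sufficiently large absolute constant, and let $P=[0,1]\times[0,1/n]$. Let $x_1:P\to X_0$ be $C^1$, with both partial derivatives in $[\nu/2,2\nu]$. For $1\le t<T$, let $E_t:X^t\times P\to\mathbb R$ be $C^1$, with its value and all first partial derivatives bounded by $T^{-7}$. As long as the sequence stays in $X$, define*

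$$x_{t+1}=f(x_t)+E_t(x_1,\dots,x_t,\theta,\xi).$$

*Take independent uniform $\theta\in[0,1]$ and $\xi,\xi'\in[0,1/n]$, and let $x'_t$ be the sequence for $(\theta,\xi')$. With probability at least $\frac12$, both sequences stay in $X$ through time $T$ and*

$$|x_T-x_T'|\ge c\max\Big\{\min\{1,\lambda^{T/2}/n\},\ |\xi-\xi'|,\ \max_{t\le T}|x_t-x_t'|\Big\}.$$

*Proof.* Read the index of $\pi_t$ modulo two. Let $G_t=G$ for odd $t$ and $G_t=\mathrm{id}$ for even $t$, so that $f\circ\pi_t=\pi_{t+1}\circ G_t$.

*Lifting.* We define real angles $\phi_t$ on all of $P$. Put $\phi_1=\pi_1^{-1}(x_1)$, using an increasing branch. Given $\phi_1,\dots,\phi_t$, let

$$\psi=G_t(\phi_t),\qquad E=E_t(\pi_1(\phi_1),\dots,\pi_t(\phi_t),\theta,\xi).$$

If $|\pi_{t+1}'(\psi)|>\frac12T^{-2}$, the equation $\pi_{t+1}(\psi+e)=\pi_{t+1}(\psi)+E$ has a locally unique solution $e=O(T^{-5})$. Set

$$\phi_{t+1}=\psi+\chi\big(T^2\pi_{t+1}'(\psi)\big)\,e,$$

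where $\chi$ is a fixed smooth function equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Where $e$ is undefined, the correction is zero. As long as all cutoffs equal one, $x_t=\pi_t(\phi_t)$.

*Expansion.* Implicit differentiation gives

$$\pi_{t+1}'(\psi+e)\,de=\big(\pi_{t+1}'(\psi)-\pi_{t+1}'(\psi+e)\big)d\psi+dE.$$

So all partial derivatives of the correction $\chi e$ are $O(T^{-3})$. Let a dot denote differentiation in either $\theta$ or $\xi$. Then $c\le\dot\phi_1\le C$ and

$$\dot\phi_{t+1}=G_t'(\phi_t)\dot\phi_t+O(T^{-3})\Big(1+\sum_{k\le t}|\dot\phi_k|\Big).$$

By induction, $\dot\phi_{t+1}=(1+O(T^{-2}))G_t'(\phi_t)\dot\phi_t$. Indeed, this relation at earlier times gives $0<\dot\phi_k\le2\dot\phi_t$ for $k\le t$, which bounds the error term by $O(T^{-2})\dot\phi_t$. Consequently,

$$\frac{\dot\phi_t}{\dot\phi_k}=(1+O(1/T))\prod_{j=k}^{t-1}G_j'(\phi_j)\ge c\lambda^{(t-k)/2}. \tag{5}$$

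*Densities.* Vary one parameter over an interval on which $\phi_t$ varies by at most one. By (5), each earlier $\phi_k$ varies by $O(\lambda^{-(t-k)/2})$. Since $\ln G'$ is Lipschitz, the product formula in (5) shows that $\dot\phi_t$ varies by at most a constant factor on that interval.

Let $D$ be the minimum of one and the variation of $\phi_t$ over the parameter's whole range. Divide the range into intervals on which the variation is between $D/2$ and $1$. It follows that, for a uniform parameter, $\phi_t\bmod1$ has density at most $C/D$.

For the parameter $\theta$, we always have $D\ge c$. The critical points of $\pi_t$ are nondegenerate, so each cutoff differs from one with probability $O(T^{-2})$. Thus the lifts represent both true sequences with probability $1-O(1/T)$. Similarly, for a small absolute $\iota>0$, each of the two final angles satisfies $|\pi_T'|\ge\iota$ with probability at least $0.9$.

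Now fix $\theta$, and let $D$ refer to the parameter $\xi$ at time $T$. By (5),

$$D\ge c\min\{1,\lambda^{T/2}/n\}\ge c|\xi-\xi'|,$$

and each $\pi_t(\phi_t)$ varies by at most $CD$ as $\xi$ varies. The angles modulo one at which $|\pi_T'|\ge\iota$ and $\pi_T$ is within $c'D$ of a given value have measure at most $4c'D/\iota$. Given $\theta$ and $\xi$, the angle for $\xi'$ falls in this set with probability $O(c'/\iota)$. Choose $c'$ so that this is at most $0.1$, and take a union bound. ∎

In the rest of this section, $o(\cdot)$ refers to $\eta\to\infty$ with the small parameters $\kappa$ and $\varepsilon$ fixed. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

**Lemma 6 (Timer).** *Fix $0<\kappa\le10^{-3}$, let $A=\eta^{3/4}$, and let $m^\circ\in[\eta/500,\eta]$. Consider*

$$m_{t+1}=m_t-\kappa(10-W_t),\qquad y_{t+1}=y_t+Ag(m_t+y_t)-Ag(m_t-y_t),$$

*where $W_t=Ag(m_t+y_t)+Ag(m_t-y_t)$. For large $\eta$, there are $m_0\in[m^\circ,m^\circ+1]$, $y_0=\pm1/\eta$ and a time $\tau=(m^\circ+o(\eta))/(10\kappa)$ such that:*

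1. *$m_t\ge0$ for $t\le\tau$;*
2. *$-A\le y_\tau\le-\sqrt\eta$, and $|y_t|\le|y_\tau|/3$ for $t<\tau$;*
3. *$\sum_{t<\tau}W_t=O(A)$ and $\prod_{t<\tau}\max\{1,4W_t\}\le\eta^C$.*

*Proof.* Put $V=2Ae^{-m}$. Then $V_{t+1}=V_te^{\kappa(10-W_t)}$ and $y_{t+1}=(1-Q_t)y_t$, where

$$Q=\frac{A\sinh y}{y(\cosh m+\cosh y)},\qquad W=\frac{A(e^{-m}+\cosh y)}{\cosh m+\cosh y}.$$

If $V\le20$ and $|y|\le1$, then $Q=(1+o(1))V\sinh(y)/y$ and $W=(1+o(1))V\cosh y$.

*Stage 1: up to the first time $t_0$ with $V\ge5$.* While $y$ is small, each step multiplies $V$ by a factor in $[e^{4\kappa},e^{10\kappa}]$. We have $|1-Q|\le1$ while $V\le1$, and $|1-Q|\le5$ in the remaining $O_\kappa(1)$ steps. By induction, $|y_t|=O_\kappa(1/\eta)$ through time $t_0$.

We choose $m_0$ so that $y$ does not become much smaller. While $V\le1$, it grows by at least $e^{8\kappa}$ per step, so these steps have $\kappa\sum W_t\le\frac17$. Put $m_*=\ln(2A/(1-\kappa))$, and choose an integer $k$ with $m^\circ-10\kappa k-m_*\in[-0.6,-0.4]$.

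If $m_0=m^\circ+1$, then $\min_{t\le k}m_t>m_*$. If $m_0=m^\circ$, this inequality fails, since it would imply $m_k\le m_*-0.4+\frac17$. By continuity, some $m_0$ makes the minimum equal to $m_*$.

For this choice, $V$ takes the value $1-\kappa$ in Stage 1, and its next value is at least $1+\kappa$. Thus $|1-Q_t|\ge\kappa/2$ for all $t<t_0$. Since $\sum_{t<t_0}Q_t=O_\kappa(1)$, we obtain $|y_{t_0}|\ge c_\kappa/\eta$. Also $\sum_{t<t_0}W_t=O_\kappa(1)$.

*Stage 2: up to the first time $t_1$ with $|y|>1$.* The value $V$ stays in $[5,20]$ through time $t_1$. Indeed, it increases when $V\le6$, decreases when $V\ge11$, and changes by a factor within $e^{\pm21\kappa}$. Hence $4\le Q\le24$ and $W\le31$. So $|y|$ at least triples at each step, and this stage has at most $2\ln\eta$ steps.

*Stage 3: up to the first time $\tau$ with $|y|\ge\sqrt\eta$.* We show inductively that $|y|$ continues to at least triple and that $m_t\le m_{t_1}+3\kappa|y_t|$.

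Under these hypotheses, at most $\ln\eta$ steps have passed since $t_1$. Therefore $m_t\ge\ln(A/10)-10\kappa\ln\eta\to\infty$. Also $V_t\ge5e^{-3\kappa|y_t|}$. Using $\sinh(s)/s\ge e^{s/10}$ for $s\ge1$, we get

$$\frac1{Q_t}\le\frac29e^{-|y_t|/12}+\frac{2|y_t|}{A}\le\frac14. \tag{6}$$

Thus $|y_{t+1}|\ge\frac34Q_t|y_t|\ge3|y_t|$. Moreover, $W_t\le\frac32Q_t|y_t|\le2|y_{t+1}|$, which gives $m_{t+1}\le m_{t_1}+3\kappa|y_{t+1}|$ and closes the induction.

Since $Q|y|\le A$, we have $|y_\tau|\le A$. The recursion is symmetric under $y\mapsto-y$, so we may choose the sign of $y_0$ to make $y_\tau$ negative. This proves items 1 and 2 and the bound on $\sum W_t$. The formula for $\tau$ follows from $m_\tau=m_0-10\kappa\tau+\kappa\sum W_t$ and $0\le m_\tau=O(A)$.

Finally, (6) gives $|y_{t+1}|\ge\min\{y_t^2/8,A/6\}$. Before the last step the second alternative is impossible, so $|y_t|/8$ at least squares. Hence

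$$\prod_{t_1<t<\tau}\frac{|y_t|}8\le(\sqrt\eta)^{1+1/2+1/4+\cdots}=\eta.$$

Stages 2 and 3 have $O(\ln\eta)$ steps, with $W_t\le31$ and $W_t\le2|y_{t+1}|$ respectively. The product bound in item 3 follows. ∎

*Proof of Theorem 2.* We construct examples of norm less than $3$ and margin at least $\varepsilon/3$. Dividing the examples by $3$ and multiplying the rate by $9$ multiplies all iterates by $3$. It therefore suffices to prove the claim for these examples, with $\varepsilon\in[9\gamma,18\gamma]$. For small $\gamma_0$, we can choose $\varepsilon$ so that $N=1/(106\varepsilon^2)$ is an integer and $\kappa=5\varepsilon^2\le10^{-3}$.

**Step 1: the distribution.** Write $w=(x,\omega)$, where $\omega=(v,r,s,p,y,\alpha,\beta)$, and denote the coordinate vectors by $e_x,e_v,\dots$. The *weight* of a type of example is $\eta$ times its probability. Let $A=\eta^{3/4}$.

| Type | Vector | Weight |
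|---|---|---|
| wall | $e_x$ | $a$ |
| drive | $-e_x+(50\varepsilon/b)e_v$ | $b$ |
| two launchers | $\pm e_p+\varepsilon(-4e_v-e_r+6e_s)$ | $\eta/8$ each |
| two timers | $\pm e_y+\varepsilon(-e_v+2e_r)$ | $A$ each |
| readout | $e_\alpha+e_x+e_y$ | $\eta/4$ |
| setup | $2e_\beta+\zeta+(4\nu/\eta)(\theta+U)e_x$ | $\eta_S=\eta/2-a-b-2A$ |

Each setup example has its own independent uniform $U\in[0,1]$. The vector $\zeta$ and the number $\theta\in[0,1]$ are chosen below. The launchers have logits $M\pm p$ and the timers have logits $m\pm y$, where

$$M=\varepsilon(-4v-r+6s),\qquad m=\varepsilon(2r-v).$$

**Step 2: a reference path $\bar\omega_t$.** Keep $\alpha=\alpha_*$ and $\beta=\eta_S$ fixed. For $1\le t\le N$, set

$$(v,r,s)=\frac{t\varepsilon\eta}{8}(-4,-1,6)+(50\varepsilon(t-1),r_*,s_*),\qquad p=(-1)^{t-1}\frac\eta{16},\qquad y=y_0.$$

Let $R=(N+\frac12)\varepsilon\eta/8$, so that $\eta/848\le\varepsilon R\le\eta/565$. At time $N+1$, set

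$$(v,r,s)=R(-4,-1,6)+(50\varepsilon N,r_*,s_*),\qquad p=0,\qquad y=y_0.$$

At each later step, add $50\varepsilon e_v$ and the contributions $Ag(\langle\bar\omega_t,z\rangle)z$ of the two timers. Then $(m,y)$ follows exactly the recursion of Lemma 6, starting from $m^\circ+2\varepsilon r_*$ with $m^\circ=2\varepsilon R-50\varepsilon^2N$.

Choose $r_*\in[0,1/(2\varepsilon)]$ and $y_0$ according to that lemma. Put $T=N+1+\tau=\Theta(\eta/\varepsilon^2)$, and let $\alpha_*=-\bar y_T\in[\sqrt\eta,A]$. Finally, choose $s_*=O_\varepsilon(1)$ so that $M=\eta/16$ exactly at time $N$. This is possible because $53\varepsilon^2/8=1/(16N)$.

Choose $\zeta$ so that the first step from zero equals $(x_*,\bar\omega_1)$ when the population weights are used and $\theta=U=0$. All examples have $g=\frac12$ in that step, so

$$\zeta=\tfrac14e_p-\tfrac12(e_\alpha+e_x+e_y)+O(\eta^{-1/4}). \tag{7}$$

Every example has norm less than $3$. Its inner product with $\varepsilon e_x+e_v+e_r+e_s+e_\alpha+e_\beta$, a vector of norm less than $3$, is at least $\varepsilon$. This verifies the norm and margin conditions.

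We record the logits at $(x,\bar\omega_t)$ for $x\in X$ and $1\le t\le T$. For $t>N$, Lemma 6 gives $r=-R+o(\eta)$ and $-4R-o(\eta)\le v\le-2R+o(\eta)$. In particular, $\|\bar\omega_t\|=O(\eta/\varepsilon)$.

- The drive has logit at most $-c\varepsilon^2\eta$.
- For $t\le N$, we have $M=t\eta/(16N)+O_\varepsilon(1)$. Before time $N$, the launcher pointing against $p$ has logit at most $-c\varepsilon^2\eta$. At time $N$ its logit is exactly zero. The other launcher has logit at least $\eta/16$. After time $N$, both have logit at least $45\varepsilon R-o(\eta)$.
- For $t\le N$, both timers have logit at least $c\varepsilon^2\eta$.
- The readout has logit at least $\frac23\sqrt\eta-O(1)$ before time $T$. At time $T$ its logit is exactly $x$.
- By (7), every setup example has logit at least $\eta/2$.

**Step 3: reduction to Lemma 5.** With probability $\frac12-o(1)$, example $i$ is a setup example and every empirical weight is within $\eta n^{-1/3}$ of its population value. Condition on such an assignment of types and on all $U_j$ with $j\ne i$. Put $\xi=U_i/n$. The first iterate satisfies

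$$x_1=x_*+O(\eta n^{-1/3})+\frac{2\nu}{n}\sum_{j\text{ setup}}(\theta+U_j),\qquad \omega_1=\bar\omega_1+O(\eta n^{-1/3}).$$

The error terms do not depend on $(\theta,\xi)$. Thus $x_1$ meets the conditions of Lemma 5.

Let $\Psi(\omega)$ be $\omega+50\varepsilon e_v$ plus the contributions of the launchers and timers at their population weights. A gradient step has the form

$$x^+=f(x)+E^x(x,\omega,\theta,\xi),\qquad\omega^+=\Psi(\omega)+E^\omega(x,\omega,\theta,\xi). \tag{8}$$

The remainders collect the sampling errors, the deviation of the drive's $g$ from one, and the contributions of the readout and setup examples.

Let $\delta=\eta^{-C_1}$ for an absolute constant $C_1$ fixed below, and assume $n\ge\eta^{3C_1+6}$. Consider $1\le t<T$, $x\in X$ and $\|\omega-\bar\omega_t\|\le\frac1{10}$. By Step 2, the remainders and their first derivatives are $O(\eta n^{-1/3}+e^{-\sqrt\eta/2})$, hence at most $\delta$. In the derivative with respect to $\xi$, the factor $n$ from $U_i=n\xi$ cancels against the weight $\eta/n$ of example $i$. Step 2 also gives $\|\Psi(\bar\omega_t)-\bar\omega_{t+1}\|\le\delta$. At $t=N$ this uses $g(0)=\frac12$, which returns $p$ to zero.

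The matrix $I-D\Psi$ is positive semidefinite. On the same neighborhoods, its trace is $o(1)$ for $t<N$, is $O(\eta)$ for $t=N$, and is at most $4W_{t-N-1}+o(1)$ for $t>N$. Let $\Lambda_t\ge1$ be the resulting Lipschitz bounds for $\Psi$, namely $1$, $O(\eta)$ and $\max\{1,4W_{t-N-1}\}$. By Lemma 6,

$$\Lambda=\prod_{1\le t<T}\Lambda_t\le\eta^C.$$

Since $T\le\eta^2$ for large $\eta$, we can fix $C_1$ so that $2T\Lambda\delta\le T^{-8}$.

Now treat an arbitrary sequence $x_1,\dots,x_{T-1}\in X$ as an input to the second equation of (8). At each step, the distance of $\omega_t$ from $\bar\omega_t$ is multiplied by at most $\Lambda_t$ and increased by at most $2\delta$. The norm of its derivative with respect to an input, $\theta$ or $\xi$ is multiplied by at most $\Lambda_t+\delta$ and increased by at most $\delta$. By induction, for all $t\le T$,

$$\|\omega_t-\bar\omega_t\|\le T^{-8},\qquad\|\partial\omega_t\|\le T^{-8}\quad\text{for each such derivative}. \tag{9}$$

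Substituting these functions $\omega_t$ into $E^x$ gives perturbations $E_t$ that satisfy Lemma 5.

Let $S'$ be obtained from $S$ by resampling $U_i$, and mark its iterates with primes. If $\theta$ is uniform, the conditioning event above and the conclusion of Lemma 5 hold together with probability at least $\frac15$. Fix a value of $\theta$ for which this remains true. This completes the choice of the distribution. We work on this event and put

$$\Delta=|x_T-x'_T|\ge c\min\{1,\lambda^{T/2}/n\}.$$

**Step 4: the readout.** By (9) and Lemma 5, $\|\omega_T-\omega_T'\|=O(T^{-7}\Delta)$. At time $T$, the readout logits are therefore $x_T+o(1)$ and $x_T'+o(1)$, and they differ by $(1+o(1))\Delta$ in absolute value.

Only the readout and setup examples change $\alpha$, and only setup examples change $\beta$. The setup contribution and its derivatives are exponentially small. Since $|g'|\ge c$ near $X$,

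$$|\alpha_{T+1}-\alpha'_{T+1}|\ge c\eta\Delta,\qquad|\beta_{T+1}-\beta'_{T+1}|=o(\Delta).$$

In both runs, $\alpha_{T+1}=O(\eta)$ and $\beta_{T+1}=\eta/2+o(\eta)$. Inequality (3), applied after rescaling, gives $\|w_t\|=O(\eta/\varepsilon)$ for $t\le e^\eta$.

The unit vector proportional to $\beta'e_\alpha-\alpha'e_\beta$ is orthogonal to $w'$. Testing against it at time $T+1$ gives

$$\left\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\right\|\ge\frac{|\alpha\beta'-\alpha'\beta|}{\|w\|\sqrt{\alpha'^2+\beta'^2}}\ge c\varepsilon\Delta. \tag{10}$$

The samples $S$ and $S'$ have the same law and coincide after deleting example $i$. By the triangle inequality, the expectation of the left side of (10) is at most $2\,\mathrm{Stab}_{T+1}$. This proves the first claim, with $t_*=T+1$.

**Step 5: persistence.** Suppose $n\le\lambda^{T/2}$, so that $\Delta\ge c$. Consider either run. At time $T+1$, each of $\alpha,x,y$ equals $Y+o(\eta)$, where

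$$Y=\tfrac\eta4g(x_T)\in[c_1\eta,\eta/4]$$

for an absolute $c_1>0$. Also $p=o(1)$ and $m,M\ge-1$.

We claim that the readout and setup logits remain at least $c_1\eta/2$ for $T<t\le e^{c_1\eta/4}$. As long as this holds, the total displacement caused by these examples is $o(1)$. The remaining examples have the following effects.

- Only the drive can decrease $m$ or $M$, and it does so by at most one per step. If $m\le0$, some timer has $g\ge\frac12$ and more than cancels this decrease. The launchers do the same for $M$. Hence $m,M\ge-2$.
- For $m\ge-2$ and $y\ge1$, we have $g(m+y)/g(m-y)\le g(-1)/g(-3)<0.8$. The empirical weights of the two timers have ratio $1+o(1)$. Their net force thus points toward zero whenever $|y|\ge1$, and its size is always at most $2A$. Hence $-o(\eta)\le y\le\eta/4+o(\eta)$. The same argument for the launchers gives $|p|\le\eta/7$.
- Since $a>2b$, the wall and drive together increase $x$ when $x\le0$. They decrease it by at most $b+o(1)$ per step, and increase it by at most $2ae^{-\eta/4}$ when $x\ge\eta/4$. Hence $-4\le x\le\eta/4+o(\eta)$.

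It follows that the next readout logit is at least $Y-o(\eta)$. By (7) and the norm bound, the next setup logits are at least $\eta-\eta/28-3\eta/8-o(\eta)$. This proves the claim by induction.

Therefore $\alpha$ and $\beta$ change by only $o(1)$ over the whole period, and (10) holds throughout it. Since $\lambda^{T/2}\ge e^{c\eta/\varepsilon^2}$, rescaling proves the second claim. ∎

## A.3 Proof of Corollary 2

The upper bound is Theorem 1. For the lower bound, embed the distribution of Theorem 2 in $\mathbb R^d$ with $d\ge e^{30\eta/\gamma^2}$. The component of each head orthogonal to $\mathbb R^8$ never moves and has norm at most one. Its initial component in $\mathbb R^8$ has expected norm at most $\sqrt{8/d}$.

Compare this component with the run $w_t^0$ from zero on the same sample. The recursion in Lemma 3 applies without its last term. Together with Lemma 2, it shows that their distance grows by at most $e^{15\eta/\gamma^2}$. Hence, for every $H$ and $t$,

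$$\mathbb E\|\mathcal A_t(S)-w_t^0\|\le\sqrt8+1\le4.$$

Since $\|w_t^0\|\ge\gamma\eta/2$, inequality (4) bounds the expected distance between their directions by $16/(\gamma\eta)$. The same holds on $S^i$. The lower bound of Corollary 1 thus loses at most $32/(\gamma\eta)$, which tends to zero as $n\to\infty$. ∎

## A.4 Proof of Theorem 3

We show by induction that, on every $\gamma$-separable dataset, each step satisfies $\eta_t\le4$ or $\eta_t\mathcal L(w_t)\le\frac12$. This part follows the argument of Kale et al. (2026).

Suppose the statement holds before time $t$. Lemma 1 and convexity give, for every vector $u_*$ and every $k<t$,

$$2\eta_k\big(\mathcal L(w_{k+1})-\mathcal L(u_*)\big)\le\|w_k-u_*\|^2-\|w_{k+1}-u_*\|^2.$$

If $\eta_t>4$, then $\sigma_t>1$. Take $u_*=(\ln\sigma_t)u/\gamma$, sum over $k$, and use the monotonicity of the loss. We obtain

$$\mathcal L(w_t)\le\frac{2+\ln^2\sigma_t}{2\sigma_t}\le\frac1{2\eta_t},$$

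which closes the induction.

The statement applies to both $S$ and $S^i$, so every $K_t^i$ in Lemma 3 equals one. Combining that lemma with $\|w_t\|\ge\gamma B_t$ and (4) gives $\mathrm{Stab}_t\le4/(n\gamma)$.

Finally, $\sigma_t\ge1$ after $O(\gamma^{-2})$ steps. From then until the peak is reached, $\sigma_t=O(\eta^2)$, and each step multiplies $\sigma_t$ by at least $1+c\gamma^2/\ln^2\eta$. The peak is therefore reached within $O(\gamma^{-2}\ln^3\eta)$ steps. The schedule stays there because $\sigma/(2+\ln^2\sigma)$ is increasing. ∎
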